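\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{SGD versus Regularized ERM and GD:\\ Short Proofs from One Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) learns at rate $O(1/\sqrt n)$ from $n$ samples when the population loss is convex, even if the individual losses are not. Kale, Sekhari and Sridharan (2021) proved three separation theorems in this setting. We derive all three from one elementary construction.
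\begin{enumerate}
\item Every regularizer has an instance on which regularized empirical risk minimization has constant excess risk. The proof compares the empirical loss near two points.
\item On the same instance, full-batch gradient descent has constant excess risk for all step sizes and stopping times. The earlier bound was $\widetilde\Omega(n^{-5/12})$. The proof checks that the iterates never leave a convex cone.
\item On a variant of the instance, one pass of SGD has excess risk $\Theta(1/\sqrt n)$, $K$ passes achieve $O(1/\sqrt{nK})$, and regularized empirical risk minimization still fails.
\end{enumerate}
The proofs use no concentration inequality and no earlier lower bound.
\end{abstract}

\section{Introduction}

In stochastic optimization, a learner sees independent samples $S=(z_1,\dots,z_n)$ from a distribution $\mathcal D$ and looks for a point $w\in\R^D$ with small population loss
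\[
F(w)=\E_{z\sim\mathcal D}[f(w;z)].
\]
The \emph{excess risk} of $w$ is $F(w)-\inf F$.

\paragraph{Convexity in Expectation.}
Following \citet{KSS}, we speak of stochastic convex optimization (SCO) under
\[
\textbf{Assumption I: } F \text{ is convex.}
\]
The functions $f(\cdot\,;z)$ may be non-convex. This does not harm single-pass SGD, which uses a fresh sample at each step. It can harm methods that work with the empirical loss.

\paragraph{Separating SGD from Batch Methods.}
\citet{KSS} made this precise. Their Theorem~2 says that no regularizer makes regularized empirical risk minimization (RERM) succeed on all SCO problems. Their Theorem~3, which has the longest proof, says that gradient descent (GD) can have excess risk $\widetilde\Omega(n^{-5/12})$ however it is tuned. Their Theorem~4 says that extra passes of SGD can help on a problem where RERM fails. We reprove these results under the same numbers.

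\paragraph{Noise with Disjoint Supports.}
We start from a convex function and add mean-zero noise. The noise consists of $2^n$ functions supported on disjoint convex cones, each multiplied by its own random sign. Because the cones are disjoint, the loss has a constant Lipschitz bound. With constant probability, exactly one sign is positive in all $n$ samples. On the corresponding cone the noise does not average out, and it is steeper than the population loss. This cone offers RERM a cheap bad solution, and GD cannot leave it.

\subsection{Our Contributions}

\begin{enumerate}[leftmargin=6mm]
\item \textbf{RERM.} Section~\ref{sec:rerm} gives the construction and the constant lower bound, including sample-dependent regularization parameters. The original proof uses concentration to control three counts of samples. Here the two values of the noise that matter are known exactly.
\item \textbf{GD.} Section~\ref{sec:gd} improves the GD lower bound to a constant. The original proof adapts the lower bound of \citet{AKL}, takes a copy of it for each point of a grid of step sizes and horizons, and adds two further constructions. We replace all of this by one inequality between coordinates of the gradient.
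\item \textbf{Multiple passes.} Section~\ref{sec:multi} proves the multi-pass theorem. The original instance uses a counter variable to release fresh data in each pass, and needs a fast-rate bound for validation. Ours needs neither, because SGD never meets the noise.
\end{enumerate}
As in the original proofs, the instances depend on $n$ and have dimension exponential in $n$. We do not treat that paper's extensions to distribution-free learning and neural networks.

\subsection{Preliminaries}

Norms are Euclidean, $x[i]$ is the $i$th coordinate of $x$, and $e_i$ is the $i$th standard basis vector. All iterative methods start at $w_1=0$. We require $\nabla F(w):=\E[\nabla f(w;z)]$ to be a subgradient of $F$, and we use
\[
\textbf{Assumption II: }
\begin{cases}
F \text{ is $L$-Lipschitz},\\
F \text{ has a minimizer $w^*$ with } \|w^*\|\le B,\\
\E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2 \text{ for all } w.
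\end{cases}
\]

\paragraph{RERM.}
The empirical loss is $F_S(w)=\frac1n\sum_{t=1}^n f(w;z_t)$. RERM minimizes $F_S+\lambda R$ over a set $\W\subseteq\R^D$. The set $\W$ and the regularizer $R:\W\to\R$ are fixed in advance. The parameter $\lambda\ge0$ may depend on $S$.

\paragraph{GD.}
GD sets $w_{t+1}=w_t-\eta_t\nabla F_S(w_t)$ and returns the average $\widehat w^{\rm GD}_T$ of $w_1,\dots,w_T$. \citet{KSS} consider constant step sizes $\eta_t=\eta$.

\paragraph{SGD.}
Single-pass SGD sets $w_{t+1}=w_t-\eta\nabla f(w_t;z_t)$ and returns the average $\widehat w^{\rm SGD}_n$ of $w_1,\dots,w_n$. The proof of its classical guarantee is recalled in Appendix~\ref{app:prelim}.

\begin{theorem}[\citealp{NY}]\label{thm:sgd}
Under Assumptions I and II, SGD with $\eta=1/\sqrt n$ satisfies
\[
\E[F(\widehat w^{\rm SGD}_n)]-\inf F\le\frac{B^2+L^2+\sigma^2}{2\sqrt n}.
\]
\end{theorem}

From now on, an \emph{instance} is a problem with $5$-Lipschitz losses that satisfies Assumptions I and II with $L=1$, $B=\sqrt5$ and $\sigma=4$. On every instance, SGD has expected excess risk at most $11/\sqrt n$. The particular constants do not matter: the rescaled loss $f(\sqrt5\,w;z)/(5\sqrt5)$ is $1$-Lipschitz and has $B=1$, and rescaling changes only the constants in Theorems~\ref{thm:rerm} and~\ref{thm:gd}.

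\section{Related Work}

The closest work is \citet{KSS}. We know of no later simplification of its proofs, and no improvement of its GD bound in this setting. For RERM we keep two of its ideas: use random signs to create points of low empirical loss, and put the true optimum where the regularizer is largest. The use of about $2^n$ coordinates to find one that is atypical on every sample is due to \citet{SSSS}. Coordinatewise mean-zero noise appears in the non-convex example of \citet[Theorem~2]{KLMS}, which concerns the generalization gap of SGD. \citet{DFKL} rule out classes of implicit regularizers for SGD when every loss is convex. In that setting, however, RERM with the squared norm does learn \citep{SSSS}.

For GD on convex losses, \citet{AKL} prove the lower bound $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$. From them we take the idea of a small linear term that marks the atypical coordinate in the first step. Later papers treat general full-batch methods \citep{ACKL}, smaller dimension \citep{SSK,Livni} and long training \citep{BL}. All of them use convex losses, for which suitably tuned GD attains $O(1/\sqrt n)$ \citep{BFGT}. Their instances therefore cannot give a separation that holds for every tuning. \citet{KSS} obtain one by adding non-convex kinks of slope $n^{5/8}$ that stop GD when its steps are small. Our new ingredient is noise supported on cones. A cone has no preferred scale, so it handles all step sizes together, and with bounded slopes.

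For multiple passes we use, as do \citet{KSS}, the classical maximum-of-coordinates function; see \citet[Section~3.2.1]{Nesterov}. On other problems, extra passes can cause rapid overfitting \citep{VKL}.

\section{Regularized ERM vs SGD}\label{sec:rerm}

The following statement contains Theorem~2 and Corollary~1 of \citet{KSS}. It also covers approximate minimizers.

\begin{theorem}\label{thm:rerm}
Let $n\ge1$, $D\ge2^n+2$, $\W\subseteq\R^D$ and $R:\W\to\R$. There is an instance on $\R^D$ for which the following holds with probability at least $1/e$. For all $\lambda\ge0$ and $w\in\W$,
\[
F_S(w)+\lambda R(w)\le\inf_{\W}\,(F_S+\lambda R)+\frac18
\quad\Longrightarrow\quad
F(w)-\inf_{\R^D}F>\frac1{20}.
\]
In particular, RERM has expected excess risk at least $1/55$, however $\lambda$ is chosen.
\end{theorem}

\paragraph{The Construction.}
Put $d=2^n+1$ and write $w=(u,x)\in\R^{D-d}\times\R^d$. For $i\in[d]$, define
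\[
G_i(w)=\max\{g(u),\,\|x-e_i\|\},
\qquad
\phi_i(x)=\max\Big\{0,\;x[i]-\max_{\ell\ne i}x[\ell]\Big\}.
\]
Thus $\phi_i(x)$ is the margin by which coordinate $i$ leads all the others, and at most one $\phi_i$ is nonzero at any point. Fix a target $k\in[d]$. A sample $z\in\R^d$ has $z[k]=0$, and its other $2^n$ coordinates are independent uniform signs. The loss is
\begin{equation}\label{eq:loss}
f(w;z)=G_k(w)-h(x;z),
\qquad
h(x;z)=\gamma\ip zx+2\sum_{i=1}^d z[i]\,\phi_i(x).
\tag{A}
\end{equation}
Except in Section~\ref{sec:multi}, we take
\begin{equation}\label{eq:choice1}
g(u)=2-u[1],\qquad \gamma=1/d.
\end{equation}

Gradients are computed term by term with the usual conventions. The gradient of a maximum is that of its first active term, and the norm has gradient $0$ at the origin. So $\nabla\phi_i(x)=0$ when $\phi_i(x)=0$, and otherwise $\nabla\phi_i(x)=e_i-e_\ell$ for some $\ell\ne i$.

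The noise $h$ is linear in $z$, and $\E z=0$. With $\bar z=\frac1n\sum_t z_t$, this gives
\begin{equation}\label{eq:linear}
F(w)=G_k(w),\qquad F_S(w)=G_k(w)-h(x;\bar z),
\end{equation}
and the same identities hold for gradients. All lower bounds for RERM and GD hold on the event
\[
\mathcal E=\{\text{there is exactly one index $j$ with } \bar z[j]=1\}.
\]

On $\mathcal E$, moving $x$ from $e_k$ to $e_j$ raises $G_k$ by at most $\sqrt2$ and raises $h$ by at least $2$. The empirical loss therefore prefers $e_j$. We choose $k$ so that the regularizer has no preference for the neighborhood of $e_k$. Appendix~\ref{app:rerm} gives the proof.

\section{Full-batch GD vs SGD}\label{sec:gd}

The next theorem strengthens Theorem~3 of \citet{KSS}. It holds for every target $k$, so the instance that defeats a given regularizer also defeats GD.

\begin{theorem}\label{thm:gd}
Let $n\ge1$, and consider the instance given by \eqref{eq:loss} and \eqref{eq:choice1}, with any $k$. With probability at least $1/e$, for all $T\ge1$ and all step sizes $\eta_1,\eta_2,\ldots\ge0$, every convex combination of the GD iterates $w_1,\dots,w_T$ has excess risk at least $1/\sqrt2$. In particular,
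\[
\E[F(\widehat w^{\rm GD}_T)]-\inf F\ge\frac14,
\]
even if $T$ and the step sizes are chosen after seeing $S$.
\end{theorem}

Near the origin, $G_k$ depends only on $u$. The first step therefore moves $x$ along $\bar z$, which puts coordinate $j$ in the lead. From then on, the noise widens this lead at rate at least $2$, and the population loss narrows it at rate at most $\sqrt2$. So coordinate $k$ never catches up. The proof is in Appendix~\ref{app:gd}, where we also show that the result does not depend on our convention for gradients at kinks.

\section{One Pass vs Many Passes}\label{sec:multi}

Let $n$ be even. The multi-pass algorithm of \citet{KSS} splits $S$ into halves $S_1$ and $S_2$. It makes $K$ passes of SGD over $S_1$, with step size $1/\sqrt{ns}$ in pass $s$. After each pass it records the average of all iterates so far. Its output $\widehat w^{\rm MP}$ is a recorded point with the least value of $F_{S_2}$.

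\begin{theorem}\label{thm:multi}
Let $n\ge2$ be even, $D\ge2^n+n+1$, $\W\subseteq\R^D$ and $R:\W\to\R$. There is an instance on $\R^D$ such that:
\begin{enumerate}[label=(\alph*)]
\item Single-pass SGD has excess risk at least $1/\sqrt n$ for every step size. With $\eta=1/\sqrt n$, its expected excess risk is at most $11/\sqrt n$.
\item For every $K\ge1$, the excess risk of $\widehat w^{\rm MP}$ is at most $3/\sqrt{nK}$.
\item RERM with regularizer $R$ has expected excess risk at least $1/55$.
\end{enumerate}
\end{theorem}

We use \eqref{eq:loss} again, now with
\begin{equation}\label{eq:choice2}
g(u)=\max_{i\le n}\Big(\frac1{\sqrt n}-u[i]\Big),\qquad\gamma=0.
\end{equation}
Without the linear term, SGD keeps $x$ on the line through $e_k$, where the noise vanishes. Each pass then supplies exact subgradients of $F$. RERM is not confined to this line and fails as before. The proof is in Appendix~\ref{app:multi}.

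\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{The classical SGD bound}

For an update $w_{t+1}=w_t-\eta_tp_t$, put $\Delta_t=\|w_t-w^*\|^2$. Expanding $\Delta_{t+1}$ gives
\begin{equation}\label{eq:step}
\ip{p_t}{w_t-w^*}=\frac{\Delta_t-\Delta_{t+1}}{2\eta_t}+\frac{\eta_t}2\|p_t\|^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Take $p_t=\nabla f(w_t;z_t)$. Since $z_t$ is independent of $w_t$ and $F$ is convex, the left side of \eqref{eq:step} has expectation at least $\E F(w_t)-F(w^*)$. Also $\E\|p_t\|^2\le L^2+\sigma^2$. Averaging over $t\le n$ and applying Jensen's inequality bounds the expected excess risk by $B^2/(2\eta n)+\eta(L^2+\sigma^2)/2$. Set $\eta=1/\sqrt n$.
\end{proof}

\subsection{Basic properties of the construction}

\begin{lemma}\label{lem:basic}
For every $k$, and for either choice \eqref{eq:choice1} or \eqref{eq:choice2}:
\begin{enumerate}[label=(\alph*)]
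\item $h(\cdot\,;z)$ is $4$-Lipschitz for every $z\in[-1,1]^d$.
\item The loss \eqref{eq:loss} defines an instance, and $\min F=0$.
\item $\Pr(\mathcal E)\ge1/e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $h(\cdot\,;z)$ is continuous and piecewise linear. At most one $\phi_i$ is nonzero at any point, so $\|\nabla h(x;z)\|\le\gamma\sqrt d+2\sqrt2\le4$ everywhere.

(b) By \eqref{eq:linear}, $F=G_k$, which is convex, $1$-Lipschitz and nonnegative. Under either choice there is a point $u^*$ with $g(u^*)=0$ and $\|u^*\|\le2$. Then $F$ vanishes at $(u^*,e_k)$, whose norm is at most $\sqrt5$. The bound on $\nabla h$ gives $\sigma=4$ and shows that $f$ is $5$-Lipschitz.

(c) We have $\bar z[k]=0$. Each of the other $M=2^n$ coordinates of $\bar z$ equals $1$ independently with probability $1/M$. Hence $\Pr(\mathcal E)=(1-1/M)^{M-1}\ge1/e$.
\end{proof}

\section{Proof for Section~\ref{sec:rerm}}\label{app:rerm}

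\begin{proof}[Proof of Theorem~\ref{thm:rerm}]
For $i\in[d]$, let
\[
A_i=\{w\in\W: G_i(w)\le1/20\},\qquad r_i=\inf_{A_i}R\in[-\infty,\infty],
\]
where $\inf\emptyset=\infty$. Choose the target $k$ to maximize $r_k$. Then $A_k$ is the set of points of $\W$ with excess risk at most $1/20$.

Suppose that $\mathcal E$ holds with index $j$. Then $h(e_k;\bar z)=0$ and $h(e_j;\bar z)=2+\gamma\ge2$. On $A_i$ we have $\|x-e_i\|\le1/20$. Since $h$ is $4$-Lipschitz and $0\le G_k\le G_j+\sqrt2$,
\[
F_S\ge-\frac4{20}=-\frac15\quad\text{on }A_k,
\qquad
F_S\le\frac1{20}+\sqrt2-2+\frac4{20}<-\frac13\quad\text{on }A_j.
\]
Let $w\in A_k$ and $\lambda\ge0$. Since $r_j\le r_k\le R(w)$, for every $\delta>0$ some $w'\in A_j$ has $R(w')\le R(w)+\delta$. Letting $\delta\to0$ gives
\[
\inf_{\W}\,(F_S+\lambda R)\le-\frac13+\lambda R(w)\le F_S(w)+\lambda R(w)-\frac2{15}.
\]
As $2/15>1/8$, no point of $A_k$ comes within $1/8$ of the infimum. By Lemma~\ref{lem:basic}(c), the expected excess risk of RERM is at least $1/(20e)>1/55$.
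\end{proof}

\section{Proof for Section~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Suppose that $\mathcal E$ holds with index $j$. Then $j\ne k$. Let
\[
C=\{(u,x): x[j]>x[i]\text{ for all }i\ne j\}.
\]
We claim that $-\nabla F_S(w)\in C$ for every $w\in C\cup\{0\}$. Write $p=-\nabla_xF_S(w)$.

Let $w=0$. Since $g(0)=2>\|e_k\|$, we have $\nabla_xG_k(0)=0$. Every $\nabla\phi_i(0)$ is zero as well. So $p=\bar z/d$, whose unique largest coordinate is $j$.

Let $w\in C$. Among the $\phi_i$, only $\phi_j$ is nonzero at $x$, and $\bar z[j]=1$. So
\[
p=-\nabla_xG_k(w)+\bar z/d+2(e_j-e_\ell)
\]
for some $\ell\ne j$. Since $\|\nabla_xG_k(w)\|\le1$, every $i\ne j$ satisfies
\begin{equation}\label{eq:lead}
p[j]-p[i]\ge-\sqrt2+0+2>0.
\end{equation}
This proves the claim.

The set $C\cup\{0\}$ is closed under nonnegative linear combinations. By induction it contains all GD iterates, and hence all their convex combinations. Each of its points satisfies
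\[
F(w)\ge\|x-e_k\|\ge\frac{\ip{x-e_k}{e_j-e_k}}{\sqrt2}=\frac{x[j]-x[k]+1}{\sqrt2}\ge\frac1{\sqrt2}.
\]
By Lemma~\ref{lem:basic}, $\min F=0$ and the expected excess risk is at least $1/(\sqrt2\,e)>1/4$.
\end{proof}

\begin{remark}[Arbitrary subgradients]
The proof used the convention $\nabla\phi_i(0)=0$. \citet{KSS} also fix gradients at kinks by convention, so this suffices for their theorem. A small threshold, as in \citet{AKL}, makes the GD bound hold for every choice of Clarke subgradients.

Let $\eps=1/(4nd)$ and replace each $\phi_i$ by $\max\{0,\phi_i-\eps\}$. Lemma~\ref{lem:basic} is unaffected. On $\mathcal E$, put $\mu(w)=x[j]-\max_{i\ne j}x[i]$ and $v=((1,0,\dots,0),\bar z/d)$, so that $\mu(v)\ge1/(nd)$. We show by induction that every iterate lies on the ray $\{sv:s\ge0\}$ or has $\mu>\eps$. Steps of size zero can be ignored. Near any such point, the modified $\phi_i$ with $i\ne j$ vanish.

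If $\mu(w)>\eps$, then \eqref{eq:lead} holds for all subgradients, so $\mu$ increases. Otherwise $w=sv$ with $s\le1/4$. Then $g(u)\ge7/4>\|x-e_k\|$, so $G_k=g$ near $w$. If $\mu(w)<\eps$, the step direction is $v$, and GD stays on the ray. If $\mu(w)=\eps$, the direction is $v$ plus a nonnegative combination of vectors $(0,e_j-e_\ell)$, so the next iterate has $\mu>\eps$. All iterates thus lie in $C\cup\{0\}$, as before.
\end{remark}

\section{Proof for Section~\ref{sec:multi}}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Use \eqref{eq:loss} and \eqref{eq:choice2}, and choose $k$ as in Appendix~\ref{app:rerm}. The argument there applies unchanged and gives~(c).

Let $V=\{(u,ae_k):u\in\R^{D-d},\,a\in\R\}$. Since $d\ge3$, a zero coordinate of $ae_k$ is never the unique largest one. So $\phi_i=0$ on $V$ for all $i\ne k$. As $z[k]=0$ and $\gamma=0$, every sample satisfies $f(w;z)=F(w)$ and $\nabla f(w;z)=\nabla F(w)$ on $V$. There,
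\[
F(u,ae_k)=\max\Big\{\frac1{\sqrt n}-u[1],\ \dots,\ \frac1{\sqrt n}-u[n],\ |a-1|\Big\}.
\]
A step of size $\eta$ from a point of $V$ does one of three things. It adds $\eta$ to a single coordinate $u[i]\le1/\sqrt n$ with $i\le n$, or it moves $a$ by $\eta$ in the direction of $1$, or it changes nothing. In particular, all SGD iterates lie in $V$.

(a) The points $w_1,\dots,w_n$ involve only $n-1$ steps. So some $u[i]$ with $i\le n$ is zero in all of them, and $F(\widehat w^{\rm SGD}_n)\ge1/\sqrt n$. The upper bound is Theorem~\ref{thm:sgd}.

(b) All steps have size at most $1/\sqrt n$. Hence $0\le u[i]\le2/\sqrt n$ for $i\le n$, the other coordinates of $u$ stay zero, and $0\le a\le2$. Let $w^*=(u^*,e_k)$, where $u^*[i]=1/\sqrt n$ for $i\le n$ and $u^*[i]=0$ otherwise. Then $\Delta_t=\|w_t-w^*\|^2\le2$ for all $t$. Sum \eqref{eq:step} over the $N=nK/2$ steps, with $p_t=\nabla F(w_t)$. Since the step sizes are nonincreasing and $\|p_t\|\le1$,
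\[
\sum_{t=1}^NF(w_t)\le\frac{2}{2\eta_N}+\frac12\sum_{t=1}^N\eta_t
=\sqrt{nK}+\frac n4\sum_{s=1}^K\frac1{\sqrt{ns}}\le\frac32\sqrt{nK}.
\]
By convexity, the last recorded average has loss at most $3/\sqrt{nK}$. Since $F_{S_2}=F$ on $V$, validation selects a point that is at least as good.
\end{proof}

The pseudocode in the appendix of \citet{KSS} also projects onto the ball of radius $B$ before each pass. The proof covers this version too. The projection multiplies the iterate by a number in $(0,1]$, which preserves $V$ and the coordinate bounds. It does not increase the distance to $w^*$, which is the minimizer of least norm and so lies in the ball.

\end{document}
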